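\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\hop}{\operatorname{hop}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Approximation Algorithms for Constrained $k$-Center Clustering:\\
Intersecting Cannot-Link Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Background knowledge in clustering is often given by must-link (ML) and
cannot-link (CL) sets. For $k$-center, the optimal ratio $2$ is known to be
attainable when the CL sets are disjoint. We extend this guarantee to
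intersecting CL sets. We measure the overlap by a \emph{width} $w$, which is
$0$ for disjoint sets of any size, and give a $(6w+2)$-approximation on every
hereditary class of constraint graphs that can be colored optimally in
polynomial time. The coloring assumption is necessary for any finite ratio. The
ratio improves to $4w+2$ for chordal constraint graphs whose minimal separators
have size at most $w$, and to $6$ for arbitrary constraints with connected
components of logarithmic size. All solutions use at most $k$ centers and
satisfy every constraint. Unless $\mathcal{P}=\mathcal{NP}$, the linear
dependence on $w$ is optimal even for perfect graphs, and no ratio below $3$ is
possible already at $w=1$.
\end{abstract}

\section{Introduction}
The metric $k$-center problem asks for $k$ centers that minimize the largest
distance from a data point to its center. It has a $2$-approximation
\citep{gonzalez,hs}, and a smaller ratio is $\mathcal{NP}$-hard to achieve
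\citep{hn}. In semi-supervised learning, the data come with instance-level
constraints \citep{wc}: the points of a must-link (ML) set have to share a
cluster, and no two points of a cannot-link (CL) set may do so.

The main theorem of \citet{jia} is that local search attains ratio $2$ under
such constraints, provided that the CL sets are disjoint. This hypothesis is
easily violated. Two CL pairs with a common point can break it, and so can one
ML set that meets two CL sets. This paper determines, up to a constant factor,
how the best ratio grows as the hypothesis is relaxed.

\paragraph{Related Work}
Unrestricted CL constraints encode graph coloring, so even feasibility is
$\mathcal{NP}$-complete \citep{dr}. Positive results cover the case $k=2$
\citep{drs} and the case of ML constraints alone \citep{brubach}. For general
$k$ and disjoint CL sets, \citet{guo24,guo25} obtained ratio $2$ using reverse
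dominating sets, and \citet{jia} obtained it using dominating matching sets.
These are the works closest to ours. They treat intersecting CL sets
experimentally, without a guarantee. Disjoint CL sets also appear under the
name chromatic clustering \citep{dx}, and \citet{fw} study incompatible clients
for the facility location objective. We know of no earlier polynomial-time
guarantee for $k$-center with general $k$ on any of the intersecting families
in Table~\ref{tab}.

\paragraph{Our Results and Contribution}
We contract the ML sets and represent the CL constraints by a graph $G$. Its
width (Def.~\ref{def:layout}) accounts for overlaps between CL sets. A large CL
set does not by itself increase the width.
\begin{itemize}
\item We obtain ratio $6w+2$ for width $w$ whenever induced subgraphs of $G$
can be colored optimally in polynomial time, and ratio $4w+2$ when $G$ is glued
together from cliques along at most $w$ vertices at a time
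(Thm.~\ref{thm:main}). The case $w=0$ is the ratio-$2$ guarantee of
\citet{guo24} and \citet{jia}.
\item We obtain ratio $6$, regardless of the width, when each component of $G$
is a clique or has $O(\log n)$ vertices (Thm.~\ref{thm:small}).
\item We show that the ratio has to grow. The hardness threshold is at least $3$
for $w=1$, and it is $\Omega(w)$ on perfect graphs. Interval graphs of
unbounded width admit no constant ratio
(Thms.~\ref{thm:three}--\ref{thm:interval}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
CL structure & Ratio & $\mathcal{NP}$-hard below\\
\midrule
Disjoint sets (previously known) & $2$ & $2$\\
Acyclic family of sets & $6$ & $3$\\
Components are cliques or have size $O(\log n)$ & $6$ & $3$\\
Chordal, minimal separators of size at most $w$ ($w\ge1$) & $4w+2$ & $3$\\
Perfect, chromatic number at most $q$ ($q\ge6$) & $4q-2$ & $\lfloor q/3\rfloor$\\
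Perfect, width at most $w$ (fixed $w\ge5$) & $6w+2$ & $\lfloor (w+1)/3\rfloor$\\
\bottomrule
\end{tabular}
\caption{Bounds for CL/ML $k$-center. The lower bounds use no ML sets.}
\label{tab}
\end{table}

Several ingredients come from earlier work. We use the threshold method of
\citet{hs}. Our swap is the reverse dominating set step of \citet{guo24},
extended from points to sets of points. Moving assignments along a connected
graph of centers is familiar from capacitated $k$-center \citep{ks}. We also
use a partition theorem of \citet{zelinka} and ball growing in the style of
\citet{awerbuch}.

\section{Preliminary}
\paragraph{Constrained (CL/ML) $k$-Center}
The input consists of a metric space $(P,d)$ with $n$ points, an integer $k$, a
family $\mathcal{X}$ of ML sets and a family $\mathcal{Y}$ of CL sets. A
solution is a set $C\subseteq P$ with $|C|\le k$ and an assignment
$\sigma:P\to C$ that is constant on every ML set and injective on every CL set.
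Its cost is $\max_{p}d(p,\sigma(p))$. We consider feasible instances and write
$\opt$ for the least cost. Rem.~\ref{rem:self} discusses the additional
requirement that $\sigma(c)=c$ for all $c\in C$.

A \emph{unit} is a class of the equivalence relation generated by the ML sets.
A point in no ML set is a unit by itself. The \emph{CL graph} $G$ has the set
$V$ of units as its vertices, and two units are adjacent if some CL set meets
both. From now on CL sets are viewed as sets of units. In particular,
``disjoint'' means disjoint after contraction. This is the only tractable
reading, since ML sets can glue disjoint pairs of points into an arbitrary
graph.

\paragraph{Width}
We write $\chi$ for the chromatic number. A graph class is \emph{tractable} if
it is hereditary (closed under induced subgraphs) and minimum colorings of its
members can be computed in polynomial time. Perfect graphs are an example
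\citep{gls}.

\begin{defn}[Layout and width]\label{def:layout}
A \emph{layout} of $G$ is an ordered partition $V_1,\dots,V_m$ of $V$ into
nonempty parts. Let $Q_i$ be the set of units in $V_1\cup\dots\cup V_{i-1}$
that have a neighbor in $V_i$. The part $V_i$ is \emph{complete} if
$V_i\cup Q_i$ is a clique of $G$. Its width is
\[
|Q_i|\ \text{ if it is complete},\qquad
|Q_i|+\chi(G[V_i])-1\ \text{ otherwise}.
\]
The width of a layout is the largest width of a part, and the width of $G$ is
the least width of a layout. A layout is \emph{complete} if all its parts are.
\end{defn}

The layout with one part shows that the width is at most $\chi(G)-1$. It can be
far smaller. Let $S$ be the set of units that lie in two or more CL sets, and
suppose each CL set has at most $a$ units in $S$. List $S$ first, then the rest
of each CL set, then the remaining units one at a time. This layout has width
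at most $\max\{a,\chi(G[S])-1\}$, however large the CL sets are.

\begin{lem}\label{lem:layout}
\begin{enumerate}
\item[(a)] Let $K_1,\dots,K_m$ be cliques covering all vertices and edges of
$G$. Suppose each $K_i\cap\bigcup_{j<i}K_j$ has at most $w$ units and, if
nonempty, lies in a single earlier clique. Then the nonempty sets
$V_i=K_i\setminus\bigcup_{j<i}K_j$ form a complete layout of width at most $w$.
\item[(b)] In a tractable class, a layout of width at most $w$ can be found in
time $n^{w+O(1)}$ if one exists.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $u\in Q_i$ be adjacent to $v\in V_i$, and let $K_j$ be the first clique
containing both. Then $j\ge i$. If $j>i$, both units occur before $K_j$, so
they lie in a single earlier clique, a contradiction. Hence
$Q_i\subseteq K_i\cap\bigcup_{j<i}K_j$.

(b) Restricting a layout to an induced subgraph does not increase its width. So
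it suffices to find any nonempty set that has width at most $w$ as a last part,
delete it, and repeat. If $V_m$ is the last part of a layout of width at most
$w$, then every component of $G[V_m]$ is such a set. It is also a component of
$G-Q_m$, and $|Q_m|\le w$. We therefore test the components of $G-Q$ for all
$Q$ with $|Q|\le w$.
\end{proof}

We apply (a) with unconstrained units added as singleton cliques. Disjoint CL
sets give $w=0$. Call $\mathcal{Y}$ \emph{acyclic} if the bipartite incidence
graph between units and CL sets is a forest. A breadth-first order of the sets
then gives $w\le1$. Finally, the maximal cliques of a chordal graph can be
ordered as in (a) in polynomial time, and the nonempty intersections are its
minimal separators \citep{bp}.

\section{Approximations for CL/ML $k$-Center}
Until Sec.~\ref{sec:unknown} we assume that $\opt$ is known, and we set
$\eta=2\opt$. Two units $u,v$ are \emph{close} if $d(p,q)\le\eta$ for all
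$p\in u$ and $q\in v$. They are \emph{compatible} if they are close and not
adjacent in $G$. Every unit is compatible with itself. A set of pairwise
compatible units is \emph{admissible}. Let $\cU$ be the family of nonempty
clusters of a fixed optimal solution. By the triangle inequality, $\cU$
partitions $V$ into at most $k$ admissible sets.

Let $T$ be the graph on $V$ that joins distinct close units, and let $\hop$
denote distance in $T$. To open a center at a unit, we open it at one fixed
point of that unit. A map $\sigma:V\to V$ is \emph{proper} if units adjacent in
$G$ have different images. A proper map satisfies all constraints, and for
$R\ge1$ the triangle inequality gives
\begin{equation}\label{eq:cost}
\hop(v,\sigma(v))\le R\ \text{ for all }v\in V
\quad\Longrightarrow\quad \text{the cost of $\sigma$ is at most }2R\cdot\opt .
\end{equation}

We first choose centers that can serve each clique separately. We then modify
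the separate assignments so that they agree on shared units.

\subsection{Local Search for the Centers}
\begin{defn}[Certified family]
A family $\cA$ of pairwise disjoint nonempty subsets of $V$ is \emph{certified}
if there is an injection $\varphi:\cA\to\cU$ with $A\cap\varphi(A)\ne\emptyset$
for all $A\in\cA$. Two sets $A,A'\subseteq V$ \emph{touch} if some $u\in A$ and
$u'\in A'$ are compatible.
\end{defn}

A certified family has at most $k$ members. For a family $\cZ$, let
$N_{\cA}(\cZ)$ be the set of members of $\cA$ that touch a member of $\cZ$.

\begin{alg}[Local search]\label{alg:ls}
The input is a list of families $\cD_1,\dots,\cD_r$, each consisting of
pairwise disjoint nonempty subsets of $V$.
\begin{enumerate}
\item Set $\cA\leftarrow\emptyset$.
\item While there are $i$ and $\cZ\subseteq\cD_i$ with $|N_{\cA}(\cZ)|<|\cZ|$,
set $\cA\leftarrow(\cA\setminus N_{\cA}(\cZ))\cup\cZ$.
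\item Return $\cA$.
\end{enumerate}
\end{alg}

\begin{lem}\label{lem:ls}
Alg.~\ref{alg:ls} runs in polynomial time and returns pairwise disjoint sets.
For each $i$ it yields an injection $\mu_i:\cD_i\to\cA$ such that every $D$
touches $\mu_i(D)$. If all $\cD_i$ are certified, then so is $\cA$.
\end{lem}
\begin{proof}
In a swap, no retained member of $\cA$ touches a member of $\cZ$. Intersecting
sets touch, so the new family is pairwise disjoint. It is also strictly larger,
so there are at most $|V|$ swaps. By Hall's theorem, a maximum matching between
$\cD_i$ and $\cA$ gives either $\mu_i$ or a family $\cZ$ for the next swap.

Two sets that meet the same optimal cluster touch. Hence the injections
certifying $\cA\setminus N_{\cA}(\cZ)$ and $\cZ$ have disjoint images, and
together they certify the new family.
\end{proof}

\begin{cor}\label{cor:centers}
Given a layout, we can compute in polynomial time a set $C\subseteq V$ such
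that:
\begin{enumerate}
\item[(C1)] the units of $C$ lie in distinct clusters of $\cU$;
\item[(C2)] every unit is close to a unit of $C$;
\item[(C3)] every complete part has an injection $\mu_i:V_i\cup Q_i\to C$ with
$v$ compatible with $\mu_i(v)$ for all $v$.
\end{enumerate}
\end{cor}
\begin{proof}
Run Alg.~\ref{alg:ls} on the families $\{\{v\}\}$ for $v\in V$, together with
the families $\{\{v\}:v\in V_i\cup Q_i\}$ for the complete parts. They are
certified, because the units of a clique lie in distinct optimal clusters.
\end{proof}

\subsection{Extending an Assignment}
When we reach the part $V_i$, the units of $Q_i$ already have centers, and
these may differ from the ones proposed by $\mu_i$. The next lemma repairs
$\mu_i$. Its bound depends on how many centers are occupied, and not on where
they are. For this reason errors do not accumulate along the layout.

\begin{lem}\label{lem:extend}
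Let $J$ be a connected graph. Let $V',Q'$ be disjoint sets with $|Q'|\le w$,
and let $\mu:V'\cup Q'\to V(J)$ be injective. For every $B\subseteq V(J)$ with
$|B|\le|Q'|$, we can find in polynomial time an injection
$\sigma:V'\to V(J)\setminus B$ such that each $\sigma(v)$ is within distance
$w$ of $\mu(v)$ in $J$.
\end{lem}
\begin{proof}
For nonempty $S\subseteq V'$, let $N_t$ be the set of vertices within distance
$t$ of $\mu(S)$. Then $|N_0|=|S|$. Since $J$ is connected, $N_{t+1}$ is larger
than $N_t$ unless $N_t=V(J)$. The injectivity of $\mu$ gives
$|V(J)|\ge|S|+|Q'|$. Therefore
\[
|N_w|\ge\min\{|S|+w,\ |V(J)|\}\ge|S|+|B|.
\]
So $|N_w\setminus B|\ge|S|$, which is Hall's condition for the required
matching.
\end{proof}

For parts that are not complete we need several disjoint sets of centers, each
of which can serve every unit. These come from the following theorem, whose
proof we include to show that it is constructive.

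\begin{lem}[\citealp{zelinka}]\label{lem:domatic}
The vertices of a connected graph with at least $w+1$ vertices can be
partitioned, in polynomial time, into $w+1$ classes so that every vertex is
within distance $w$ of every class.
\end{lem}
\begin{proof}
Pass to a spanning tree. If its diameter is at most $w$, any partition into
$w+1$ nonempty classes works. Otherwise let $p_0,\dots,p_L$ be a longest path,
root the tree at $p_0$, and classify the vertices by depth modulo $w+1$.

Let $x$ have depth $j$. If $j\ge w$, then $x$ and its $w$ nearest ancestors
meet all classes. If $j<w$, then $x$ and its ancestors meet the classes
$0,\dots,j$. Let $p_b$ be the vertex of the path nearest to $x$. Since the path
is longest, $j-b\le b$. For $j<i\le w$, the distance from $x$ to $p_i$ is then
$(j-b)+(i-b)\le i\le w$.
\end{proof}

\subsection{Approximating CL/ML $k$-Center of Width $w$}
We split $V$ into \emph{regions} $W$ that are served independently. Each region
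has a graph $J_W$ on its centers $C\cap W$. The construction depends on the
layout.
\begin{itemize}
\item If the layout is complete, set $\lambda=2$. Join two centers when some
unit is close to both. Each component of this graph is one graph $J_W$, and its
region $W$ consists of the units close to a center of that component.
\item Otherwise set $\lambda=3$. The regions are the components of $T$, and
$J_W$ joins two centers of $W$ when their hop distance is at most $3$.
\end{itemize}
In the first case the regions partition $V$, by (C2) and the definition of the
edges. In the second case $J_W$ is connected: along a path of $T$ between two
centers, choose a close center for each unit; consecutive choices are at most
$3$ hops apart. Thus, in both cases,
\begin{equation}\label{eq:region}
\begin{gathered}
\text{$J_W$ is connected, each of its edges spans at most $\lambda$ hops,}\\
\text{and every center close to a unit of $W$ lies in $W$.}
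\end{gathered}
\end{equation}

\begin{alg}[CL/ML $k$-center with a layout of width at most $w$]\label{alg:main}
Compute $C$ by Cor.~\ref{cor:centers}, form the regions, and treat each region
$W$ as follows.
\begin{enumerate}
\item If $\lambda=3$ and $|C\cap W|\le w$, discard $C\cap W$. Compute a minimum
coloring of $G[W]$, assign each color class to one of its own units, and go to
the next region.
\item If $\lambda=3$, partition $C\cap W$ into classes $C_0,\dots,C_w$ by
applying Lem.~\ref{lem:domatic} to $J_W$.
\item For $i=1,\dots,m$, let $B=\sigma(Q_i\cap W)$ and assign $V_i\cap W$ as
follows.
\begin{enumerate}
\item[(a)] If $V_i$ is complete, apply Lem.~\ref{lem:extend} to $J_W$ and $B$,
with $V'=V_i\cap W$, $Q'=Q_i\cap W$ and the restriction of $\mu_i$.
\item[(b)] Otherwise compute a minimum coloring of $G[V_i]$. Give each color its
own class $C_j$ disjoint from $B$. Assign each unit of $V_i\cap W$ to a center
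at least hop distance in the class of its color.
\end{enumerate}
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:main}
CL/ML $k$-center has deterministic polynomial-time approximation algorithms
with the following ratios:
\begin{enumerate}
\item[(a)] $4w+2$, if a complete layout of width at most $w$ is given;
\item[(b)] $6w+2$, if $G$ lies in a tractable class and a layout of width at
most $w$ is given (for fixed $w$, the layout need not be given);
\item[(c)] $4\chi(G)-2$, if $G$ lies in a tractable class.
\end{enumerate}
\end{thm}
\begin{proof}
For (a) and (b) we analyze Alg.~\ref{alg:main}, using Lem.~\ref{lem:layout}(b)
to find a layout if none is given. For a complete layout the algorithm computes
no coloring.

\emph{The steps can be carried out.} In Step 3(a), $\mu_i$ maps $V'\cup Q'$
into $C\cap W$ by \eqref{eq:region}, and $|B|\le|Q'|\le w$. Step 3(b) occurs
only when $\lambda=3$. At most $|Q_i|$ classes meet $B$, so at least
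$w+1-|Q_i|\ge\chi(G[V_i])$ classes are available.

\emph{The assignment is proper.} Each unit receives a center in its own region,
so we need only consider edges of $G$ inside a region. Step 1 uses a proper
coloring. In Step 3, adjacent units of the same part receive different centers,
by injectivity in 3(a) and by disjointness of the classes in 3(b). If
$v\in V_i\cap W$ has a neighbor $u\in W$ in an earlier part, then
$\sigma(u)\in B$ and $\sigma(v)\notin B$.

\emph{At most $k$ centers are used.} For $\lambda=2$ this follows from (C1).
For $\lambda=3$, each optimal cluster lies within one component of $T$. Let
$k_W$ be the number of optimal clusters in $W$. They color $G[W]$ properly, so
Step 1 opens $\chi(G[W])\le k_W$ centers. If Step 1 does not apply, we use at
most $|C\cap W|\le k_W$ centers, by (C1). Finally, $\sum_Wk_W\le k$.

\emph{The radius.} In Step 1, (C2) and \eqref{eq:region} show that any two units
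of $W$ are at most $1+3(w-1)+1\le3w+1$ hops apart. In Step 3, a unit $v$ is
within one hop of some center of $J_W$, namely $\mu_i(v)$ in 3(a) and any close
center in 3(b). At most $w$ edges of $J_W$ lead from there to $\sigma(v)$ in
3(a), or to the required class in 3(b). So
$\hop(v,\sigma(v))\le\lambda w+1$ in all cases. By \eqref{eq:cost} the ratio is
$2\lambda w+2$, which proves (a) and (b).

For (c), let $S$ be the set of unassigned units, initially $V$. While
$S\ne\emptyset$, pick $v\in S$ and put $S_t=\{u\in S:\hop(u,v)\le t\}$. Take
the least $t\ge0$ with $\chi(G[S_{t+1}])=\chi(G[S_t])$, and call this common
value $q$. Since $\chi(G[S_0])=1$, we have $t+1\le q\le\chi(G)$. Color
$G[S_{t+1}]$ with $q$ colors. Every color occurs in $S_t$, so we can assign
each color class to one of its units in $S_t$. This takes at most
$2t+1\le2\chi(G)-1$ hops. Then remove $S_{t+1}$ from $S$.

At least $q$ optimal clusters meet $S_t$. None of them contains a unit of
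$S\setminus S_{t+1}$, so none is counted in a later iteration. Hence at most
$k$ centers are opened, and \eqref{eq:cost} gives the ratio.
\end{proof}

With Lem.~\ref{lem:layout}(a), part (a) gives ratio $2$ for disjoint CL sets,
ratio $6$ for acyclic families, and ratio $4w+2$ for chordal graphs with
minimal separators of size at most $w$. Part (c) gives ratio $6$ for bipartite
CL graphs. The coloring assumption cannot be dropped:

\begin{cor}
Let $\mathcal{G}$ be a hereditary class of bounded width. CL/ML $k$-center with
CL graphs in $\mathcal{G}$ has a polynomial-time constant-factor approximation
if and only if $\mathcal{G}$ is tractable.
\end{cor}
\begin{proof}
One direction is Thm.~\ref{thm:main}(b). For the other, give the vertices of
$G\in\mathcal{G}$ the uniform metric and make every edge a CL set. Run the
approximation algorithm, within its time bound, for $k=1,2,\dots$. The first
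valid output is a minimum coloring.
\end{proof}

\subsection{Small Components}
Alg.~\ref{alg:ls} accepts sets of units, so it can also merge clusterings that
were computed separately. The next lemma shows that an optimal clustering of
any subset is a valid input.

\begin{lem}\label{lem:min}
Let $K\subseteq V$, and let $\cD$ be a partition of $K$ into the least possible
number of admissible sets. Then $\cD$ is certified.
\end{lem}
\begin{proof}
Otherwise Hall's theorem gives $\cZ\subseteq\cD$ whose union $Z$ meets fewer
than $|\cZ|$ optimal clusters. The nonempty sets $U\cap Z$ with $U\in\cU$ are
admissible and partition $Z$. Replacing $\cZ$ by them gives a smaller partition
of $K$, a contradiction.
\end{proof}

\begin{thm}\label{thm:small}
If every component of $G$ is a clique or has at most $s$ units, then CL/ML
$k$-center has a $6$-approximation whose running time is $3^s$ times a
polynomial in the input size.
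\end{thm}
\begin{proof}
For each component $K$, compute a minimum partition $\cD_K$ into admissible
sets. For a clique it consists of singletons. Otherwise use the recurrence
$f(\emptyset)=0$ and $f(S)=1+\min_Af(S\setminus A)$, where $A$ ranges over the
nonempty admissible subsets of $S\subseteq K$. This examines at most $3^s$
pairs $(S,A)$.

Run Alg.~\ref{alg:ls} on the families $\cD_K$. By Lems.~\ref{lem:min}
and~\ref{lem:ls}, it returns at most $k$ disjoint sets. Open one center in
each, and assign all units of $D\in\cD_K$ to the center in $\mu_K(D)$. Adjacent
units lie in different members of the same $\cD_K$, so the assignment is
proper. The sets $D$ and $\mu_K(D)$ are admissible and touch, so every unit is
within $3$ hops of its center. Now apply \eqref{eq:cost}.
\end{proof}

\subsection{Without Knowing $\opt$}\label{sec:unknown}
The algorithms depend on $\eta$ only through the relation of closeness. Let
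$\Psi=\{d(p,q):p,q\in P\}$. The largest value of $\Psi$ that is at most $2\opt$
defines the same relation as $2\opt$. We try every $\eta\in\Psi$ under which
each unit is close to itself, and keep the cheapest output with at most $k$
centers. Every run finishes within the stated time, because $\cU$ was used only
to count centers. So Thms.~\ref{thm:main} and~\ref{thm:small} hold without
knowledge of $\opt$.

\begin{rem}\label{rem:self}
Suppose each center must belong to its own cluster. Moving the center of every
nonempty cluster to one of its points at most doubles the cost. No move is
needed in Thm.~\ref{thm:main}(c). None is needed for disjoint CL sets either:
the swaps in Cor.~\ref{cor:centers} keep distinct centers incompatible, so
$\mu_i(c)=c$ for every center $c\in V_i$, and $\sigma=\mu_i$ on $V_i$ when
$w=0$. The lower bounds below hold under both conventions.
\end{rem}

\section{Hardness of Approximation}
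The instances in this section have no ML sets, so units are points. All
distances are integers.

\subsection{Width One}
We use the theorem of \citet{dgkr}: for all $r\ge3$ and $\epsilon>0$, minimum
vertex cover in $r$-uniform hypergraphs is $\mathcal{NP}$-hard to approximate
within $r-1-\epsilon$.

\begin{thm}\label{thm:three}
Unless $\mathcal{P}=\mathcal{NP}$, CL $k$-center has no polynomial-time
approximation with ratio below $3$. This holds even if $\mathcal{Y}$ is
acyclic, each CL set has at most $3$ points, and each component of $G$ has at
most $21$ points.
\end{thm}
\begin{proof}
Take a $6$-uniform hypergraph $(\Omega,E)$ without isolated vertices and an
integer $t\ge1$. Set $k=|\Omega|+4t+3$. We use the shortest-path metric of the
following unweighted graph, whose closed neighborhoods are written $N[\cdot]$.
\begin{itemize}
\item For each $x\in\Omega$, create adjacent vertices $c_x$ and $f_x$.
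\item Create $t+1$ \emph{bundles}. Each has its own vertices $g_0,g_1,g_2$, a
leaf $z_i$ attached to each $g_i$, and the CL set $\{z_0,z_1,z_2\}$.
\item For each bundle, each $i\in\{1,2\}$ and each $e=\{x_1,\dots,x_6\}\in E$,
create a \emph{chain} of new vertices. It has leaves $v_0,v_7$ attached to
$g_i$ and leaves $y_0,\dots,y_6$ attached to $g_{3-i}$. For $1\le j\le6$ it has
a vertex $v_j$ adjacent to $g_0$, $g_i$ and $f_{x_j}$, and a leaf $a_j$
attached to $c_{x_j}$. Its CL sets are
\[
\{v_j,v_{j+1},y_j\}\quad(0\le j\le6),\qquad \{v_j,a_j\}\quad(1\le j\le6).
\]
\end{itemize}
The CL sets have the stated form. We count the $v$- and $y$-vertices as members
of their bundle, and call $N[c_x]$ the \emph{site} of $x$. The sites and
bundles partition the points.

\emph{A vertex cover of size at most $t$ gives cost at most $1$.} Open all
$c_x$, all $g_i$, and the $f_x$ with $x$ in the cover. Assign each center to
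itself, each leaf to its neighbor, and each unopened $f_x$ to $c_x$. In each
chain choose $j$ with $x_j$ in the cover and assign $v_j$ to $f_{x_j}$. Assign
the other $v$-vertices alternately to $g_i$ and $g_0$, working inward from
$v_0$ and from $v_7$. All constraints hold.

\emph{A solution of cost at most $2$ gives a vertex cover of size at most
$4t+3$.} A leaf attached to a vertex $u$ must be served from $N[u]$. So every
site contains a center, and every bundle contains at least three. Since
$k<|\Omega|+4(t+1)$, some bundle contains exactly three. Fix this bundle. Its
sets $N[g_1]$ and $N[g_2]$ are disjoint and each contains a center. Hence, for
some $i\in\{1,2\}$, the set $N[g_i]$ contains exactly one center $c$.

Let $\Omega'$ consist of those $x$ whose site has at least two centers, or for
which some $v$-vertex adjacent to $f_x$ is a center. Set aside one center in
each site. Every $x\in\Omega'$ can then be charged to a different remaining
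center, so $|\Omega'|\le4t+3$.

Suppose $e\in E$ misses $\Omega'$, and consider the chain for $i$ and $e$ in
the fixed bundle. For $1\le j\le6$, the center of $v_j$ lies in the bundle or
in $N[f_{x_j}]$. The only center in the site of $x_j$ serves $a_j$, so it
cannot serve $v_j$. No $v$-vertex adjacent to $f_{x_j}$ is a center. Thus $v_j$
is served from the bundle, as are $v_0$, $v_7$ and all $y_j$.

Each triple $\{v_j,v_{j+1},y_j\}$ therefore uses all three centers of the
bundle. The center $c$ cannot serve $y_j$, so it serves exactly one of $v_j$
and $v_{j+1}$, for each $j=0,\dots,6$. It follows that $c$ serves exactly one
of $v_0$ and $v_7$. But both are leaves attached to $g_i$, so $c$ serves both.
This contradiction shows that $\Omega'$ is a vertex cover.

Let $\tau$ be the minimum size of a cover. An algorithm with ratio below $3$,
run for $t=1,2,\dots$, returns a solution of cost at most $2$ for some
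$t\le\tau$. We obtain a cover of size at most $4\tau+3$, which is at most
$4.5\tau$ when $\tau\ge6$. Smaller optima are found by enumeration. This
contradicts the cited theorem for $r=6$.
\end{proof}

\subsection{Perfect CL Graphs}
\begin{thm}\label{thm:perfect}
For every integer $\rho\ge2$, it is $\mathcal{NP}$-hard to distinguish
$\opt\le1$ from $\opt\ge\rho$ on feasible instances whose CL graph is perfect
and $3\rho$-colorable, and hence of width at most $3\rho-1$.
\end{thm}
\begin{proof}
Write $\tau$ for the vertex cover number. Deciding whether $\tau(\Gamma)\le t$
is $\mathcal{NP}$-hard for graphs $\Gamma$ of maximum degree $3$ \citep{gjs}.
Subdividing an edge twice increases $\tau$ by exactly one \citep{poljak}. After
doing this to every edge, we can properly $3$-color the edges: first color the
edges at each original vertex, then the middle edges. So we may assume that
$\Gamma$ comes with a proper edge coloring by $\{1,2,3\}$ and has $m\ge3$
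edges.

\emph{The metric.} Put $\ell=2\rho$ and $k=t+\rho m$. Form $\Gamma'$ by
replacing each edge $e$ of $\Gamma$ with a path whose edges are
$e_0,\dots,e_\ell$. Then $\tau(\Gamma')=\tau(\Gamma)+\rho m$. Let $F$ be the
line graph of $\Gamma'$. Since $\Gamma'$ has no triangle, every clique of $F$
consists of edges with a common endpoint. Hence $V(F)$ can be partitioned into
at most $k$ cliques if and only if $\tau(\Gamma)\le t$. Let $P=V(F)$, and let
$d$ be the distance in $F$, truncated at $\ell$.

\emph{The constraints.} Let $H$ be the graph on
$\{1,2,3\}\times\mathbb{Z}_\ell$ formed by the three cycles with edges
$(i,j)(i,j+1)$ and the triangle on $(1,0),(2,0),(3,0)$. If $e$ has color $i$,
the point $e_j$ has \emph{type} $(i,j\bmod\ell)$. Two points form a CL pair
exactly when their types are distinct and nonadjacent in $H$.

The graph $H$ is perfect, because its blocks are even cycles and a triangle.
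Perfection is preserved by replacing vertices with cliques and by taking
complements \citep{lovasz}, so $G$ is perfect. The graph $H$ has a perfect
matching with $3\rho$ edges, and the points whose types lie on one such edge
are independent in $G$. So $\chi(G)\le3\rho\le k$, and the instance is
feasible.

\emph{The gap.} Points adjacent in $F$ have adjacent types. A partition of $F$
into at most $k$ cliques therefore gives a solution of cost at most $1$.

We claim that two points at distance $h$, where $2\le h\le\ell-2$, form a CL
pair. Call an edge of $F$ a \emph{junction} if it joins points arising from
different edges of $\Gamma$. A shortest path has no two consecutive junctions,
since these would lie in one clique. Between any two junctions it must
therefore traverse a whole path $e_0,\dots,e_\ell$. So a shortest path of
length $h$ has at most one junction.
\begin{enumerate}
\item[(a)] With no junction, the types are $(i,j)$ and $(i,j\pm h)$.
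\item[(b)] With one junction, the types are $(i,\pm a)$ and $(i',\pm a')$, where
$i\ne i'$, $a,a'\ge0$ and $1\le a+a'\le\ell-3$.
\end{enumerate}
In both cases the types are distinct and nonadjacent, which proves the claim.

In a solution of cost at most $\rho-1$, every cluster has diameter at most
$\ell-2$. By the claim, every cluster is a clique of $F$, and so
$\tau(\Gamma)\le t$.
\end{proof}

Thus parts (b) and (c) of Thm.~\ref{thm:main} are optimal up to a constant
factor.

\subsection{Interval CL Graphs}
Interval graphs are chordal, so they have complete layouts. We show that the
ratio in Thm.~\ref{thm:main}(a) still cannot be replaced by a constant. We
encode permutations by intervals, as in \citet{gjmp}, and repeat one hard
instance in independent directions so that its errors cannot cancel.

We use the theorem of \citet{petrank} on bounded $3$-dimensional matching. The
input is a set of triples in $\Omega_0\times\Omega_1\times\Omega_2$, where the
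$\Omega_i$ are disjoint sets of size $N$ and every element is in at least one
and at most $\Delta$ triples. For some constants $\Delta$ and $\epsilon>0$, it
is $\mathcal{NP}$-hard to distinguish instances with $N$ disjoint triples from
instances with at most $(1-\epsilon)N$ disjoint triples.

\begin{thm}\label{thm:interval}
There is a constant $\gamma>0$ such that it is $\mathcal{NP}$-hard to
distinguish $\opt\le1$ from $\opt\ge\gamma\log k$ on feasible instances whose
CL graph is an interval graph.
\end{thm}
\begin{proof}
Let the matching instance have $m\le\Delta N$ triples. Put
$t=\lceil\log_2m\rceil$ and $k=m3^t\le6^t$. Every point will have a
\emph{location} in $\mathbb{Z}_3^t$. The distance between distinct points is
the larger of $1$ and the Hamming distance of their locations.

\emph{The construction.} Start with $m$ \emph{live} points at each location. A
\emph{step} retires some live points and creates equally many new ones. At the
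start and after every step, the $k$ live points form a CL set. Two points are
adjacent in $G$ exactly when their lifetimes overlap, so $G$ is an interval
graph. Every live set uses all $k$ centers. An assignment is therefore valid
exactly when it is injective on the initial points and each step passes the
centers of the retired points bijectively to the new points. In particular, the
instance is feasible.

There are $t$ rounds. Round $j$ processes, one after another, the \emph{lines}
formed by three locations that differ only in coordinate $j$. The \emph{color}
of a point in this round is its $j$th coordinate. A line is processed in two
phases.
\begin{enumerate}
\item For each triple, one step retires one point of each color among those
live on the line at the start of the round. It creates one point for each
element of the triple, at an arbitrary location on the line.
\item For each $i\in\mathbb{Z}_3$ and $x\in\Omega_i$, one step retires the points
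just created for $x$. It creates equally many points on the line, one of color
$i$ and the others of color $i+1$.
\end{enumerate}
The second phase creates $N+(m-N)=m$ points of each color. So every round ends
with $m$ live points at each location. The instance has polynomial size.

\emph{A perfect matching gives cost at most $1$.} Open the initial points as
centers. A triple in the matching passes the center of its retired point of
color $i$ to its element in $\Omega_i$, for each $i$. Every other triple passes
to that element the center of its retired point of color $i+1$. Each element
then receives exactly the colors it has to create. So each center can end every
round serving a point at its own location. During a round it serves only points
on a line through that location.

\emph{Otherwise the cost is $\Omega(t)$.} Suppose there are at most
$(1-\epsilon)N$ disjoint triples, and take any solution. Between rounds, define
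the \emph{position} of a center as the location of the live point it serves.
Fix a round and a line. Call a triple \emph{faithful} if the three centers
passing through its step have the same positions after the round as before it.
For each $x\in\Omega_0$, the second phase creates one point of color $0$. Mark
the triple through which the center of that point passed. This marks $N$
distinct triples.

In a marked faithful triple, the three centers end with the colors $0,1,2$. The
one sent to $\Omega_0$ has color $0$. The one sent to $\Omega_2$ can only have
color $2$ or $0$, so it has color $2$. The one sent to $\Omega_1$ then has
color $1$. Thus, for each $i$, the triple supplies the unique point of color
$i$ of its element in $\Omega_i$. The marked faithful triples are therefore
disjoint, and at least $\epsilon N$ triples are unfaithful.

So, on every line, at least a fraction $\delta=\epsilon/(3\Delta)$ of the $3m$
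centers change position. By averaging, some center changes position in at least
$\delta t$ rounds. Round $j$ can change only coordinate $j$, so this center
serves two points at distance at least $\delta t$. The cost is at least
$\delta t/2\ge(\delta/2)\log_6k$.
\end{proof}

\section{Conclusion}
The $2$-approximation for disjoint CL sets is the case $w=0$ of a guarantee
that is linear in the width of the constraints. On perfect CL graphs of width
at most $w$, the best polynomial-time ratio is $\Theta(w+1)$ unless
$\mathcal{P}=\mathcal{NP}$. The exact constants remain open. In particular, the
best ratio for acyclic families and for small components lies between $3$ and
$6$. It is also open whether all interval or chordal CL graphs admit a
polylogarithmic ratio.

\end{document}
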